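\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\def\RR{\mathbb{R}}
\def\cU{\mathcal{U}}
\def\xss{x_{ss}}
\def\uss{u_{ss}}

\title{A short proof of the separation principle\\ for saturated bilinear systems with integral action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the separation principle of Ripa, Astolfi, Hamroun and Regruto for single-input bilinear systems with saturation and integral action. The plant is assumed Hurwitz with nonzero DC gain at the set-point, and the observer gain is given by their linear matrix inequality. If the steady-state input lies strictly between the saturation limits, one smooth strict Lyapunov function proves global asymptotic and local exponential stability together, for all positive controller gains. No invariance principle, nonsmooth calculus or linearization is needed. The original statement also admits a steady-state input equal to a saturation limit. We show that asymptotic stability always fails in that case, although the output is still regulated.
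\end{abstract}

\section{Introduction}

Bilinear models with a bounded input describe heat exchangers driven by a flow rate \cite{zitte} and power converters driven by a duty cycle \cite{simon}. In both applications a constant reference can be tracked by integrating the regulation error and stabilizing the extended system by forwarding \cite{mazenc,astolfi}. The resulting feedback uses the whole state, which is seldom measured.

In \cite[Theorem~1]{ripa}, Ripa, Astolfi, Hamroun and Regruto replace the state by the estimate of a Luenberger observer. They assert that the closed loop is globally asymptotically stable (GAS) and locally exponentially stable (LES) for all positive controller gains. Their argument first treats state feedback, by LaSalle's principle and a linearization. It then forms the nondifferentiable function $\sqrt V+c\sqrt U$ from the quadratic Lyapunov functions $V$ of the controller and $U$ of the observer. A bound on its Dini derivative is passed to an invariance theorem for Lipschitz functions \cite{praly}, which requires zero-state detectability. Exponential stability calls for a further local analysis, whose details are omitted there.

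General results offer other routes. The separation principle of \cite{astolfi} is semiglobal and uses an observer of tunable speed. The one in \cite{gokhale} assumes contraction and yields global exponential stability, which the present loop does not have (Remark~\ref{rem:ges}). Cascade theorems \cite{panteley,arcak} give GAS once the subsystems and a growth condition have been analyzed, but LES then needs its own argument.

The aim of this note is to obtain both conclusions from one differential inequality, for the smooth function
\[
W=\ln(1+V)+\kappa U .
\]
The key observation is that, despite the saturation, the feedback dissipates at least a constant multiple of $V/(1+V)$ on the whole state space. The observer error $\varepsilon$ contributes at most a multiple of $\sqrt V|\varepsilon|$ to $\dot V$. After division by $1+V$, these two terms become $s^2$ and $s|\varepsilon|$ with the same $s=\sqrt V/(1+V)$, and it only remains to complete a square.

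The coordinates and the functions $V,U$ are those of \cite{ripa}. Astolfi and Praly \cite[Lemma~1]{astolfi} already showed that, under state feedback, the derivative of a forwarding Lyapunov function is negative definite with a locally quadratic bound. They did so by estimating the integrator state from the control. Our Lemma~\ref{lem:key} is a global quantitative form of their idea. The logarithmic rescaling is classical, and Sontag \cite{sontag} used it for the integral input-to-state stability of bilinear systems. Our contribution is the global bound and its exact match with this rescaling.

We require the steady-state input to lie strictly between the saturation limits. This condition is missing from \cite[Theorem~1]{ripa}, and we show that it is necessary. Our proof therefore covers every case in which that statement is true. The pure integral controller of \cite[Theorem~2]{ripa} is a different design and is not considered.

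Section~\ref{sec:regulation} describes the closed loop and states the results. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} concludes.

\subsubsection*{Notation}
The symbol $|\cdot|$ stands for the Euclidean norm and for the induced matrix norm. The least eigenvalue of a symmetric matrix $S$ is $\lambda_{\min}(S)$, and $S\succ0$ means that $S$ is symmetric positive definite.

\section{Output Feedback Regulation}\label{sec:regulation}

\subsection{Problem statement}

The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+(Bx+b)\sat(u)+E,\qquad e=Cx-r,\qquad y=Dx,
\end{equation}
with state $x\in\RR^n$, input $u\in\RR$ and constant reference $r\in\RR$. The error $e\in\RR$ and the output $y\in\RR^p$ are measured. The map $\sat$ is the projection of $\RR$ onto $\cU=[\underline u,\overline u]$, where $\underline u<\overline u$. We fix a steady state $(\xss,\uss)\in\RR^n\times\cU$, that is, a solution of
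\begin{equation}\label{eq:steady}
A\xss+(B\xss+b)\uss+E=0,\qquad C\xss=r,
\end{equation}
and we write $F=A+B\uss$ and $g=B\xss+b$.

\begin{assumption}\label{ass:plant}
The matrix $F$ is Hurwitz and $CF^{-1}g\neq0$.
\end{assumption}

In \cite{ripa} this is required for every value of $\uss$ in $\cU$. We need it only for the chosen one.

\subsection{Separation principle}

We recall the regulator of \cite{ripa}. Its observer relies on a linear matrix inequality (LMI) of the kind used for Lipschitz systems \cite{zemouche}.

\begin{assumption}\label{ass:observer}
With $\mu=|B|\max\{|\underline u|,|\overline u|\}$, some $Q\succ0$, $Y\in\RR^{n\times p}$ and $\nu,\gamma>0$ satisfy
\begin{equation}\label{eq:lmi}
\begin{pmatrix}
QA+A^\top Q-YD-D^\top Y^\top+(\nu\mu^2+2\gamma)I & Q\\
Q & -\nu I
\end{pmatrix}\preceq0 .
\end{equation}
\end{assumption}

Take any $\Upsilon\succ0$, and define $P\succ0$, $M$ and $L$ by
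\[
F^\top P+PF=-2\Upsilon,\qquad M=CF^{-1},\qquad L=Q^{-1}Y .
\]
For gains $k_p,k_i>0$, the regulator is
\begin{equation}\label{eq:regulator}
\dot z=e,\qquad
\dot{\hat x}=A\hat x+(B\hat x+b)\sat(u)+E+L(y-D\hat x),\qquad
u=\uss+\phi,
\end{equation}
where
\begin{equation}\label{eq:phi}
\phi=-\big(k_p\tilde x^\top P-k_i\tilde zM\big)(B\tilde x+g),\qquad
\tilde x=\hat x-\xss,\qquad \tilde z=z-M\tilde x .
\end{equation}
The closed-loop vector field is locally Lipschitz. The main result is the following.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:plant} and~\ref{ass:observer}, let $\underline u<\uss<\overline u$. Then, for all $k_p,k_i>0$, the equilibrium $(x,z,\hat x)=(\xss,0,\xss)$ of \eqref{eq:plant}, \eqref{eq:regulator}, \eqref{eq:phi} is GAS and LES.
\end{theorem}

\begin{proof}
See Sections~\ref{sec:estimates} and~\ref{sec:main}.
\end{proof}

The next result settles the two remaining values of $\uss$. It plays no part in the proof of Theorem~\ref{thm:main}.

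\begin{proposition}\label{prop:boundary}
Under Assumptions~\ref{ass:plant} and~\ref{ass:observer}, let $\uss\in\{\underline u,\overline u\}$ and $k_p,k_i>0$. Then the equilibrium $(\xss,0,\xss)$ is not isolated, so it is not even locally asymptotically stable. Nevertheless it is stable, and every solution is bounded and satisfies $x(t)\to\xss$, $\hat x(t)\to\xss$ and $e(t)\to0$.
\end{proposition}

\begin{proof}
See Section~\ref{sec:boundary}.
\end{proof}

\begin{remark}\label{rem:ges}
Global exponential stability is impossible. Start from $(\xss,z_0,\xss)$ and fix any $T>0$. Since $\sat(u)$ is bounded, Gr\"onwall's inequality bounds $x$, and hence $\dot z$, on $[0,T]$ independently of $z_0$. Thus $z(T)/z_0\to1$ as $z_0\to\infty$.
\end{remark}

\subsection{Numerical illustration}

Both situations occur in the example of \cite{ripa}, where
\[
A=\diag(-1,-2),\quad B=\diag(0,-1),\quad b=(1,-1)^\top,\quad E=(1,0)^\top,\quad C=D=(1,1),
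\]
and $\cU=[0,1]$. Here
\[
F=\diag(-1,-2-\uss),\qquad CF^{-1}g=-1+\frac{2}{(2+\uss)^2}<0,\qquad r=\uss+\frac{2}{2+\uss}.
\]
So Assumption~\ref{ass:plant} holds for every $\uss\in\cU$. Assumption~\ref{ass:observer} holds with $Q=I$, $Y=(1,1)^\top$, $\nu=1$ and $\gamma=1/4$. Theorem~\ref{thm:main} thus applies to every $r\in(1,5/3)$.

For $r=1$ we have $\uss=0$ and $\xss=(1,0)^\top$. At $(\xss,z,\xss)$ the control is $u=-k_iz/2$, so $\sat(u)=\uss$ whenever $z\geq0$. All these points are equilibria, although every hypothesis of \cite[Theorem~1]{ripa} is met.

\section{Proofs}\label{sec:proofs}

\subsection{Stability estimates}\label{sec:estimates}

Let $\varepsilon=\hat x-x$ and $v=\sat(\uss+\phi)-\uss$. The map $(x,z,\hat x)\mapsto\chi=(\tilde x,\tilde z,\varepsilon)$ is an affine bijection that sends $(\xss,0,\xss)$ to the origin. Using \eqref{eq:steady}, $e=C(\tilde x-\varepsilon)$ and $MF=C$, we find
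\begin{equation}\label{eq:loop}
\begin{aligned}
\dot{\tilde x}&=F\tilde x+(B\tilde x+g)v-LD\varepsilon,\\
\dot{\tilde z}&=-M(B\tilde x+g)v+(MLD-C)\varepsilon,\\
\dot\varepsilon&=(A-LD)\varepsilon+d,\qquad d=\sat(u)B\varepsilon .
\end{aligned}
\end{equation}
Define
\[
V=k_p\tilde x^\top P\tilde x+k_i\tilde z^2,\qquad
U=\varepsilon^\top Q\varepsilon,\qquad
\rho=\sqrt{|\tilde x|^2+v^2}.
\]
Since $QL=Y$, evaluating the quadratic form \eqref{eq:lmi} at $(\varepsilon,d)$ gives
$\dot U+2\gamma|\varepsilon|^2+\nu(\mu^2|\varepsilon|^2-|d|^2)\leq0$.
As $|d|\leq\mu|\varepsilon|$, it follows that
\begin{equation}\label{eq:dU}
\dot U\leq-2\gamma|\varepsilon|^2 .
\end{equation}
By \eqref{eq:phi} and \eqref{eq:loop},
\[
\dot V=-2k_p\tilde x^\top\Upsilon\tilde x-2\phi v
+2\big[k_i\tilde z(MLD-C)-k_p\tilde x^\top PLD\big]\varepsilon .
\]
Because $\uss\in\cU$, the number $v$ lies between $0$ and $\phi$, so $\phi v\geq v^2$. The bracket is linear in $(\tilde x,\tilde z)$, so its norm is at most $a\sqrt V$ for some constant $a>0$. With $c_0=2\min\{1,k_p\lambda_{\min}(\Upsilon)\}$ we obtain
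\begin{equation}\label{eq:dV}
\dot V\leq-c_0\rho^2+2a\sqrt V\,|\varepsilon| .
\end{equation}
So far $\uss$ may be any point of $\cU$. The next lemma shows that, for an interior point, $\rho$ also controls the integrator state.

\begin{lemma}\label{lem:key}
If $\underline u<\uss<\overline u$, there is $K>0$ such that $V/(1+V)\leq K\rho^2$ for all $(\tilde x,\tilde z)\in\RR^n\times\RR$.
\end{lemma}

\begin{proof}
Since $Mg\neq0$, we can choose $\delta>0$ with $[\uss-\delta,\uss+\delta]\subset\cU$ and $\delta|MB|\leq|Mg|/2$.

If $\rho\geq\delta$, then $V/(1+V)\leq1\leq\rho^2/\delta^2$.

If $\rho<\delta$, then $\sat(\uss+\phi)=\uss+v$ is interior to $\cU$. Hence $v=\phi$, and \eqref{eq:phi} reads
\[
k_iM(B\tilde x+g)\,\tilde z=v+k_p\tilde x^\top P(B\tilde x+g).
\]
In absolute value, the coefficient of $\tilde z$ is at least $k_i|Mg|/2$, and the right-hand side is at most $\big(1+k_p|P|(\delta|B|+|g|)\big)\rho$. Thus $|\tilde z|\leq K_0\rho$ for a constant $K_0$, and $V/(1+V)\leq V\leq(k_p|P|+k_iK_0^2)\rho^2$.
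\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Put $c=c_0/(2K)$ and $s=\sqrt V/(1+V)$. Dividing \eqref{eq:dV} by $1+V$ and using Lemma~\ref{lem:key}, we get
\[
\frac{d}{dt}\ln(1+V)\leq-2cs^2+2as|\varepsilon|\leq-cs^2+\frac{a^2}{c}|\varepsilon|^2 .
\]
Let $W=\ln(1+V)+\kappa U$ with $2\gamma\kappa=c+a^2/c$. This function is smooth, positive definite and radially unbounded in $\chi$. By \eqref{eq:dU},
\begin{equation}\label{eq:dW}
\dot W\leq-c\left(\frac{V}{(1+V)^2}+|\varepsilon|^2\right).
\end{equation}

Fix any $R>1$. The set $\Omega_R=\{W\leq\ln R\}$ is compact and, by \eqref{eq:dW}, forward invariant. On it $1+V\leq R$, and so $V/R\leq\ln(1+V)\leq V$. Therefore, on $\Omega_R$, the function $W$ lies between two positive multiples of $|\chi|^2$, and \eqref{eq:dW} gives $\dot W\leq-\lambda_RW$ with $\lambda_R=c\min\{R^{-2},(\kappa|Q|)^{-1}\}$. Hence there is $K_R$ such that every solution starting in $\Omega_R$ exists for all $t\geq0$ and satisfies
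\[
|\chi(t)|\leq K_R\exp(-\lambda_Rt/2)\,|\chi(0)| .
\]
The sets $\Omega_R$ are neighborhoods of the origin and cover the state space. The origin is thus LES and GAS. \qed

\begin{remark}
Under state feedback, $\hat x$ is replaced by $x$ and all terms in $\varepsilon$ disappear. The same lines with $W=\ln(1+V)$ then prove \cite[Proposition~1]{ripa} for $\underline u<\uss<\overline u$, under Assumption~\ref{ass:plant} alone.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:boundary}}\label{sec:boundary}

At $\tilde x=\varepsilon=0$ we have $\phi=k_iMg\,\tilde z$. Hence $v=0$ if $\uss=\overline u$ and $Mg\,\tilde z\geq0$, and also if $\uss=\underline u$ and $Mg\,\tilde z\leq0$. In either case \eqref{eq:loop} has a half-line of equilibria issuing from the origin. This is where the zero-state detectability needed in \cite{ripa} fails.

Estimates \eqref{eq:dU} and \eqref{eq:dV} still hold. On the interval of existence of a solution, the first gives $|\varepsilon(t)|\leq K_1\exp(-\gamma t/|Q|)|\varepsilon(0)|$ for a constant $K_1$. Divide the second by $1+V$, use $2\sqrt V\leq1+V$, and integrate:
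\[
\ln\big(1+V(t)\big)+c_0\int_0^t\frac{|\tilde x|^2}{1+V}\,d\tau
\leq\ln\big(1+V(0)\big)+\frac{aK_1|Q|}{\gamma}\,|\varepsilon(0)| .
\]
These two bounds show that the origin is stable and that every solution is bounded, hence defined for all $t\geq0$. They also show that $\varepsilon\to0$ and that $|\tilde x|^2$ is integrable on $[0,\infty)$. By \eqref{eq:loop}, $|\tilde x|^2$ has a bounded derivative. An integrable, uniformly continuous function on $[0,\infty)$ tends to zero (Barbalat's lemma, \cite[Lemma~8.2]{khalil}), so $\tilde x\to0$. Consequently $\hat x\to\xss$, $x=\hat x-\varepsilon\to\xss$ and $e\to0$. \qed

\section{Conclusion and perspectives}\label{sec:conclusion}

Under Assumptions~\ref{ass:plant} and~\ref{ass:observer}, the regulator of \cite{ripa} makes the target equilibrium GAS and LES exactly when the steady-state input is interior to the saturation interval. Both properties follow from the single inequality \eqref{eq:dW}.

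The LMI enters only through \eqref{eq:dU}, so any gain $L$ for which that estimate holds with some $Q\succ0$ and $\gamma>0$ can be used instead. Since $W$ is explicit and strict, it may also help to quantify the model errors that the loop tolerates. We leave this question open.

\end{document}
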